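\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\diam}{diam}

\title{\bf Shape constrained kernel-weighted least squares: Minimax pointwise and uniform rates in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Shape Constrained Kernel-weighted Least Squares (SCKLS) estimator of an increasing and concave function of $d$ inputs. Yagi, Chen, Johnson and Kuosmanen bounded its average squared error by $n^{-4/(4+d)}\log n$ and proved uniform consistency without a rate. We show that, with sufficiently many evaluation points, the same estimator attains the minimax rate $n^{-2/(4+d)}$ at every interior point and the minimax rate $(\log n/n)^{2/(4+d)}$ in the supremum norm outside a vanishing boundary strip. Its slopes attain the corresponding minimax rates for the gradient. These results hold in every dimension and require neither strict concavity nor strict monotonicity. Discarding the hyperplanes fitted in the strip gives the uniform rate on the whole support, up to logarithmic factors. An oracle inequality covers non-smooth and misspecified regression functions.
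\end{abstract}

\section{Introduction}

An estimated production function is usually read at particular input levels, where one reports output, marginal products and rates of substitution. A bound on the average error says little about any one of these numbers. This paper gives optimal pointwise and uniform bounds for a kernel estimator that imposes monotonicity and concavity through a quadratic program.

Least squares under concavity goes back to Hildreth (1954). Its multivariate version was characterized by Kuosmanen (2008) and shown to be consistent by Seijo and Sen (2011) and Lim and Glynn (2012). For one input, D\"umbgen et al.\ (2004) obtained its uniform rate away from the boundary. For $d\ge5$ it is suboptimal even in mean square (Kur et al., 2024), although a nearly optimal mean square rate can be reached in polynomial time (Kur and Putterman, 2022). Peng (2026) showed that least squares under a Lipschitz constraint is polynomially suboptimal in the supremum norm when $d\ge3$. Optimal uniform rates therefore cannot be taken for granted for constrained least squares with several inputs.

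Constraints can also be imposed on a smoother. Taking the least concave majorant does not increase the uniform error, so concave estimators with the optimal uniform rate are known (Aguilera et al., 2011; Chen et al., 2021). Isotonic projection has the same property (Westling et al., 2020). Both operations preserve order. Least squares projection onto concave functions does not, and the general projection argument (Mammen et al., 2001) controls the error only in the quadratic norm that defines the projection.

The \emph{Shape Constrained Kernel-weighted Least Squares} (SCKLS) estimator of Yagi et al.\ (2020) is such a projection. It fits levels and slopes at $m$ evaluation points. Their Theorem 1 bounds the squared error, averaged over these points, by $O(n^{-4/(4+d)}\log n)$. Their Theorems 2 and 3 give uniform consistency on fixed interior sets, and on the whole support if $m=o(n^{2/(4+d)}/\log n)$. An average bound of this size leaves room for errors of order $n^{-8/(4+d)^2}$ on small sets. We are not aware of sharper results for SCKLS when $m$ grows.

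We show that such errors do not occur away from the boundary. The average in their bound can be replaced by a maximum over all evaluation points outside a vanishing strip, with no loss in the rate. At any single interior point, and also on average, the logarithm can be removed. The resulting pointwise and uniform rates are minimax for both the function and its gradient.

The main step is a deterministic pointwise bound for the solution of the quadratic program. Like D\"umbgen et al.\ (2004) and Peng (2026), we construct feasible perturbations of a fit that has a large error. Here the criterion also involves slopes, and is evaluated only at finitely many points. It is a discrete relative of the variational problem of Rochet and Chon\'e (1998), whose solution balances residuals along its flat pieces. Our first perturbation, cutting with a hyperplane, was used for that problem by Caffarelli and Lions; see McCann et al.\ (2023). Our second slides a paraboloid and estimates a Jacobian, a device from elliptic equations (e.g., Savin, 2007). The removal of the logarithm at a point borrows from Coifman and Rochberg (1980) and Cox et al.\ (1993).

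Section 2 recalls the model and the estimator. Section 3 states the rates, Section 4 treats misspecification, and Section 5 concludes. The technical proofs are in Appendix A.

\section{Model Framework and Methodology}

\subsection{Model}

We observe $y_j=g_0(X_j)+\epsilon_j$ for $j=1,\ldots,n$. The inputs $X_j$ lie in a compact convex set $S\subset\mathbb R^d$ with non-empty interior. Let $S(\tau)$ consist of the points of $S$ at distance at least $\tau$ from its boundary, and let $\|\cdot\|_S$ be the supremum norm on $S$.

Write $G_2$ for the class of concave functions on $\mathbb R^d$ that are non-decreasing in each input. Fix a bounded open convex set $S^+\supset S$. For $M>0$, let $G_2(M)$ be the class of concave non-decreasing functions on $S^+$ whose gradient is $M$-Lipschitz.

\subsection{The SCKLS estimator}

Given evaluation points $x_1,\ldots,x_m\in S$, a kernel $K$ and a bandwidth $h$, let $(\hat a_i,\hat b_i)_{i=1}^m$ solve
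\begin{equation}\label{qp}
\begin{aligned}
&\min_{a,b}\ \sum_{i=1}^m\sum_{j=1}^n\{y_j-a_i-b_i\cdot(X_j-x_i)\}^2K\Big(\frac{X_j-x_i}{h}\Big)\\
&\text{subject to}\quad a_l\le a_i+b_i\cdot(x_l-x_i),\quad b_i\ge0,\qquad i,l=1,\ldots,m.
\end{aligned}
\end{equation}
The SCKLS estimator is
\begin{equation}\label{est}
\hat g_n(x)=\min_{1\le i\le m}\{\hat a_i+\hat b_i\cdot(x-x_i)\}.
\end{equation}
Statements about $\nabla\hat g_n(x)$ refer to every supergradient at $x$. In particular, they apply to $\hat b_i$ at $x_i$.

\section{Theoretical Properties of SCKLS}

\begin{assumption}\label{a1}\leavevmode
\begin{enumerate}[(i)]
\item The pairs $(X_j,\epsilon_j)$ are i.i.d.
\item $X_j$ has a density $f$ that is continuous and positive on $S$ and zero elsewhere.
\item $E(\epsilon_j\mid X_j)=0$, and $E(|\epsilon_j|^p\mid X_j)$ is bounded for some $p>2$.
\item $K$ is a Lipschitz probability density supported in the unit ball, with mean zero and $K(0)>0$.
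\item $h\to0$ and $n^{1-2/p}h^d/\log n\to\infty$.
\end{enumerate}
\end{assumption}

Conditions of this kind are usual in the uniform theory of unconstrained kernel estimators (Hansen, 2008). At the optimal bandwidths, (v) amounts to $p>2+d/2$. This is weaker than the fourth moment assumed by Yagi et al.\ (2020) when $d\le3$, and stronger otherwise.

To describe the evaluation points, partition $\mathbb R^d$ into half-open cubes, called cells, of side $\rho=\rho_n\to0$. For a cell $Q$, put $\pi(Q)=\#\{i:x_i\in Q\}/(m\rho^d)$. Let
\[
L=\log\{1/\max(h,\rho)\},\qquad \Lambda=L^{10(d+5)},\qquad \nu_n=\{\log n/(nh^d)\}^{1/2}.
\]

\begin{assumption}\label{a2}\leavevmode
\begin{enumerate}[(i)]
\item For a constant $\kappa_0$, we have $\pi(Q)\le\kappa_0$ for all cells, and $\pi(Q)\ge1/\kappa_0$ for all cells $Q\subset S$.
\item In addition, $\rho\le h/\Lambda$, and there is a fixed positive Lipschitz function $q$ on $S$ such that $|\pi(Q)-q(x)|\le1/\Lambda$ whenever $x\in Q\subset S$.
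\end{enumerate}
\end{assumption}

Part (i) holds, for some $\rho_n\to0$, whenever the empirical distribution of the evaluation points converges to a law with a positive continuous density on $S$. This is the setting of Yagi et al.\ (2020) for growing $m$. Part (ii) is a quantitative version. It holds for a cubic grid restricted to $S$ once $mh^d$ exceeds a suitable power of $\log(1/h)$. By Bernstein's inequality, the same is true, with probability tending to one, for a random sample from a positive Lipschitz density. No upper bound on $m$ is needed. We have not optimized the exponent in $\Lambda$.

Set $s=h$ when both parts are assumed, and $s=\Lambda\max(h,\rho)$ when only (i) is assumed. In either case put $\tau_n=2s\Lambda$, which tends to zero.

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $g_0\in G_2(M)$. There is a constant $C$, not depending on $g_0$ or $M$, such that with probability tending to one,
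\[
\sup_{x\in S(\tau_n)}\big\{|\hat g_n(x)-g_0(x)|+h\,|\nabla\hat g_n(x)-\nabla g_0(x)|\big\}\le C(Mh^2+\nu_n).
\]
For $h\asymp(\log n/n)^{1/(4+d)}$, the uniform rate is thus $(\log n/n)^{2/(4+d)}$ for $g_0$ and $(\log n/n)^{1/(4+d)}$ for $\nabla g_0$.
\end{theorem}

With $h\asymp n^{-1/(4+d)}$, Theorem \ref{t1} gives
\[
\max_{i:\,x_i\in S(\tau_n)}\{\hat g_n(x_i)-g_0(x_i)\}^2=O_p(n^{-4/(4+d)}\log n),
\]
which is the rate previously known for the average. The next theorem removes the logarithm at a single point. Its second part is elementary and is included for comparison.

\begin{theorem}\label{t2}
Suppose that Assumption \ref{a1} holds, $g_0\in G_2(M)$ and $h\asymp n^{-1/(4+d)}$.
\begin{enumerate}[1.]
\item \textbf{(At a point)} If Assumption \ref{a2} holds and $K$ has a Lipschitz gradient, then for any non-random sequence $x_n^*\in S(\tau_n)$,
\[
\hat g_n(x_n^*)-g_0(x_n^*)=O_p(n^{-2/(4+d)}),\qquad
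\nabla\hat g_n(x_n^*)-\nabla g_0(x_n^*)=O_p(n^{-1/(4+d)}).
\]
\item \textbf{(On average)} For any non-random evaluation points in $S$,
\[
\frac1m\sum_{i=1}^m\{\hat g_n(x_i)-g_0(x_i)\}^2=O_p(n^{-4/(4+d)}).
\]
\end{enumerate}
\end{theorem}

These bounds are uniform over $G_2(M)$, and the pointwise and uniform rates are minimax under Gaussian errors. Indeed, the usual lower bound construction (Stone, 1982) can be carried out inside $G_2(M)$. Take $g_*(x)=b\cdot x-M|x|^2/4$, with $b$ so large that all partial derivatives exceed one on $S^+$. For a small fixed smooth bump $\phi$ and small $t$, the function $g_*+t^2\phi((\cdot-z)/t)$ is in $G_2(M)$. It differs from $g_*$ by order $t^2$ in level and $t$ in slope, and the Kullback--Leibler divergence is $O(nt^{4+d})$. One bump with $t\asymp n^{-1/(4+d)}$ gives the pointwise lower bounds. Using of order $t^{-d}$ disjoint bumps, with $t$ a small multiple of $(\log n/n)^{1/(4+d)}$, gives the uniform ones on any fixed ball in $S$ (Tsybakov, 2009, Theorems 2.2 and 2.5).

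The required number of evaluation points is also sharp up to logarithms. If a minimum of $m$ affine functions is within $\delta$ of $g_*$ on a ball, each is active there on a set of diameter $O(\sqrt\delta)$. Hence $\delta\ge cm^{-2/d}$.

To reach the boundary, let $\check g_n$ be defined as in \eqref{est}, with the minimum restricted to those $i$ for which $x_i\in S(\tau_n)$. This estimator uses the same quadratic program and still belongs to $G_2$.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1} and \ref{a2}(i) hold and $g_0\in G_2(M)$. Then
\[
\|\check g_n-g_0\|_S=O_p\{\Lambda^2(s^2+\nu_n)\}=o_p(1).
\]
\end{theorem}

Thus $\check g_n$ is consistent on all of $S$ however fast $m$ grows. It is minimax there up to logarithmic factors when $\rho\le h\asymp n^{-1/(4+d)}$.

\section{Shape Misspecification and Non-smooth Functions}

Theorems \ref{t1} and \ref{t3} are special cases of an inequality that assumes nothing about the shape or smoothness of $g_0$.

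\begin{theorem}\label{t4}
Suppose that Assumptions \ref{a1} and \ref{a2}(i) hold, with $s$ as in Section 3. There is a constant $C$ such that, with probability tending to one, the following holds for all bounded $g_0$, all $M>0$ and all $g\in G_2(M)$. With $\delta_n=\|g_0-g\|_S+Ms^2+\nu_n$,
\[
\sup_{S(\tau_n)}\big\{|\hat g_n-g_0|+s\,|\nabla\hat g_n-\nabla g|\big\}\le C\delta_n,
\qquad \|\check g_n-g_0\|_S\le C\Lambda^2\delta_n .
\]
\end{theorem}

A uniformly small violation of the constraints therefore has a uniformly small effect on the fit in $S(\tau_n)$.

The theorem also removes the need for differentiability. Suppose that $g_0\in G_2$ has second differences $2g_0(x)-g_0(x+z)-g_0(x-z)=O(|z|^\beta)$ on bounded sets, where $1\le\beta\le2$. Every member of $G_2$ satisfies this with $\beta=1$. Let $g$ be the convolution of $g_0$ with an even, smooth, compactly supported density at scale $h$. Both $g-g_0$ and the Hessian of $g$ are integrals of second differences. So $\|g-g_0\|_S=O(h^\beta)$, and $g\in G_2(M)$ with $M=O(h^{\beta-2})$. Under Assumptions \ref{a1} and \ref{a2}, the choice $h\asymp(\log n/n)^{1/(2\beta+d)}$ then gives the uniform rate $(\log n/n)^{\beta/(2\beta+d)}$ on $S(\tau_n)$.

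\section{Conclusion}

Away from a vanishing boundary strip, SCKLS estimates a production function and its marginal products at the minimax pointwise and uniform rates, in any dimension. This includes functions for which the constraints bind, such as those with constant returns to scale.

Two limitations remain. Inside the strip, our uniform bound applies only after trimming and loses a power of $\log n$. Also, the exponent in $\Lambda$ is large, so the results are asymptotic and do not prescribe a grid size for a given sample. The behavior of the untrimmed estimator at the boundary and its limiting distribution are natural questions for further work.

\appendix
\section{Technical proofs}

\subsection{Summary of the proof strategy}

We change signs, so that the fitted function is convex, and rescale so that $s$ and the target error both equal one.
\begin{enumerate}
\item If the fit is too low somewhere, we raise it with a hyperplane (Lemma \ref{low}). This bounds the negative errors in terms of a small multiple of the positive ones.
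\item If the fit is too high somewhere, we push it down with a paraboloid (Lemma \ref{up}). The region that moves can be long and irregular. However, it is a union of segments that end near one point, and contraction along these segments shows that the fit is too high on average over the region.
\item Applying both bounds once gives an error that is a power of $L$. Applying them again, further from the boundary, removes this factor (Proposition \ref{main}).
\item The proposition allows the noise level to vary according to a weight $\Theta$. A constant weight gives Theorems \ref{t1}, \ref{t3} and \ref{t4}. A random weight gives the first part of Theorem \ref{t2}.
\end{enumerate}

\subsection{A deterministic version of SCKLS}\label{det}

Let $\Psi(z)=(1,z^\top)^\top K(z)$. Given $g\in G_2(M)$ with tangent plane $g_x$ at $x$, and writing $z_j=(X_j-x)/h$, put
\[
\Sigma_n(x)=\frac1{nh^d}\sum_{j}\Psi(z_j)(1,z_j^\top),\qquad
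Z_n(x)=\frac1{nh^d}\sum_j\{y_j-g_x(X_j)\}\Psi(z_j).
\]
Up to an additive constant and the factor $nh^d$, the objective in \eqref{qp} is
\begin{equation}\label{quad}
\sum_i\{\tilde e_i\cdot\Sigma_n(x_i)\tilde e_i-2Z_n(x_i)\cdot\tilde e_i\},\qquad
\tilde e_i=\big(a_i-g(x_i),\,h\{b_i-\nabla g(x_i)\}\big).
\end{equation}

We study the following rescaled problem. Let $\Omega\subset\mathbb R^d$ be compact and convex. Write $\dep(x)$ for the distance from $x$ to the complement of $\Omega$, which is concave on $\Omega$, and put $\Omega_r=\{x\in\Omega:\dep(x)\ge r\}$. Closed balls are denoted by $B(x,r)$, and the volume of a set $W$ by $|W|$. We are given a function $G$ on $\Omega$, a number $\gamma\in(0,1]$, and a measure $\mu$ with masses $\mu_i>0$ at points $x_i\in\Omega$.

A family of affine functions $(\ell_i)$, called planes, is \emph{feasible} if $\nabla\ell_i\le0$ and $\ell_i(x_i)\ge\ell_l(x_i)$ for all $i,l$. From now on, $(\ell_i)$ is the feasible family that minimizes
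\[
\sum_i\mu_i(e_i\cdot\Sigma_ie_i-2\zeta_i\cdot e_i),\qquad
e_i=\big(\ell_i(x_i)-G(x_i),\,\gamma\{\nabla\ell_i-\nabla G(x_i)\}\big),
\]
where, in blocks of sizes $1$ and $d$,
\[
\Sigma_i=\begin{pmatrix}\alpha_i&\beta_i^\top\\ \beta_i&\Gamma_i\end{pmatrix},\qquad \zeta_i=(\zeta_i^0,\zeta_i^1).
\]
Put $F=\max_i\ell_i$ on $\mathbb R^d$ and $u=F-G$ on $\Omega$. For parameters $\kappa\ge1$, $\omega\in(0,1/3]$ and $L$, let $L_1=L^{d+5}$, $\Lambda=L_1^{10}$ and $\eta=1/\Lambda$. We impose six conditions.
\begin{enumerate}[(C1)]
\item $\Omega$ contains a ball $B(o,R_0)$ with $\Lambda^2\le R_0\le e^L$, and $\diam\Omega\le\kappa R_0$.
\item $G$ is differentiable, $\nabla G\le0$, and for $x,y\in\Omega$,
\[
\tfrac12|\nabla G(y)-\nabla G(x)|^2\le G(y)-G(x)-\nabla G(x)\cdot(y-x).
\]
In particular, $G$ is convex and $\nabla G$ is $1$-Lipschitz.
\item For a partition into congruent cubic cells of side at most $\eta$, every cell has $\mu(Q)\le\kappa|Q|$, and $\mu(Q)=|Q|$ if $Q\subset\Omega$.
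\item $\Theta:\mathbb R^d\to[1,L]$ is continuous, $\Theta(y)\le2\Theta(x)$ if $|x-y|\le1/\omega$, and $\int_0^1\Theta(x+\theta(y-x))^4d\theta\le\kappa\Theta(x)^4$ for all $x,y$.
\item $\Sigma_i$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$, and $|\zeta_i|\le\Theta(x_i)$. If $x_i\in\Omega_1$, then $|\beta_i|\le\omega$.
\item On $\Omega_1$ there are $\omega$-Lipschitz functions $\beta$ and $\Gamma$ with $|\beta|\le\omega$ and $0\preceq\Gamma\preceq\kappa I$, and a Lipschitz function $\zeta$ with $|\zeta|,\|\nabla\zeta\|\le\Theta$ a.e. For $x_i\in\Omega_1$, each of
\[
|\gamma\beta_i-\beta(x_i)|,\qquad\|\gamma^2\Gamma_i-\Gamma(x_i)\|,\qquad|\gamma\zeta_i^1-\zeta(x_i)|/\Theta(x_i)
\]
is at most $\kappa\eta$.
\end{enumerate}
If $\gamma\le\eta$, then (C6) follows from (C5) by taking all three functions to be zero.

\begin{prop}\label{main}
There are $\omega$, $L_0$ and $C$, depending only on $d$ and $\kappa$, such that (C1)--(C6) and $L\ge L_0$ imply
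\[
|F-G|\le C\Theta\ \text{ on }\Omega_\Lambda,\qquad |\nabla F-\nabla G|\le C\Theta\ \text{ on }\Omega_{\Lambda+1}.
\]
The second bound holds for every subgradient of $F$.
\end{prop}

Until the proposition is proved, $C$ and $c$ are positive constants depending only on $d$ and $\kappa$. We take $\omega$ sufficiently small and then $L$ sufficiently large. With $u_+$ and $u_-$ the positive and negative parts of $u$, define
\[
U_\pm(r)=\sup_{\Omega_r}u_\pm/\Theta .
\]
The feasible set is convex. So if $(\bar\ell_i)$ is feasible, with errors $\bar e_i$, the first-order condition gives
\begin{equation}\label{vi}
\sum_i\mu_i(\Sigma_i\bar e_i-\zeta_i)\cdot(\bar e_i-e_i)\ \ge\ \kappa^{-1}\sum_i\mu_i|\bar e_i-e_i|^2 .
\end{equation}

We begin with a crude bound. Taking the tangent planes of $G$ in \eqref{vi} yields $\sum\mu_i|e_i|^2\le CL^2R_0^d\le e^{CL}$. For $x\in\Omega_1$, each open orthant at $x$ meets $B(x,1)$ in a set of $\mu$-measure at least $c$. That set therefore contains a point $x_i$ with $u(x_i)\le e^{CL}$. The point $x$ is in the convex hull of these $2^d$ points. By convexity of $F$ and (C2),
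\begin{equation}\label{crude}
U_+(1)\le e^{CL}.
\end{equation}

\subsection{Some useful lemmas}

\begin{lemma}\label{layer}
Let $W\subset\Omega+B(0,1)$ be measurable and star-shaped about a point of $\Omega_r$. Then $|W\setminus\Omega_t|\le d\,\frac{t+1}{r+1}|W|$ for all $t\ge0$.
\end{lemma}
\begin{proof}
We may assume that $\theta=(t+1)/(r+1)<1$. Contraction by the factor $1-\theta$ about the given point maps $W$ into itself. Each image point has depth at least $\theta r-(1-\theta)=t$. Hence $|W\cap\Omega_t|\ge(1-\theta)^d|W|$.
\end{proof}

\begin{lemma}\label{osc}
If $\Phi$ is convex and $A$-Lipschitz on $\mathbb R^d$, then $\sum_Q|Q|\diam\partial\Phi(Q)\le CA\sqrt\eta$, where the sum is over the cells that meet a given unit ball.
\end{lemma}
\begin{proof}
Let $z$ be a coordinate vector of length $\sqrt\eta$. If $x,x'\in Q$ and $p\in\partial\Phi(x')$, convexity and the Lipschitz bound give
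\[
\Phi(x)-\Phi(x-z)-CA\eta\le p\cdot z\le\Phi(x+z)-\Phi(x)+CA\eta .
\]
The width of $\partial\Phi(Q)$ in this direction is thus at most
\[
\eta^{-1/2}\{\Phi(x+z)+\Phi(x-z)-2\Phi(x)+CA\eta\}.
\]
Integrate this non-negative function of $x$ over a cube of bounded size that contains the cells. The second difference telescopes, so its integral is at most $CA\eta$. Now sum over the coordinates.
\end{proof}

\begin{lemma}\label{jac}
Let $\Phi$ be convex and Lipschitz on $\mathbb R^d$, let the measure $\Delta\Phi$ be its Laplacian, and let $\lambda>0$. Let $J(z)$ be the unique $x$ with $2z\in x+\lambda^{-1}\partial\Phi(x)$. For continuous, compactly supported $\varphi\ge0$,
\[
\int\varphi\,d\Delta\Phi\le2^d\lambda\int\varphi(J(z))\,dz .
\]
\end{lemma}
\begin{proof}
For smooth $\Phi$, change variables and use $\det(I+\nabla^2\Phi/\lambda)\ge\Delta\Phi/\lambda$. In general, mollify $\Phi$. The Laplacians converge weakly. The maps $J$ converge pointwise, because $J(z)$ minimizes the strongly convex function $\frac12|x-2z|^2+\Phi(x)/\lambda$. Since $|J(z)-2z|$ stays bounded, dominated convergence applies.
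\end{proof}

\subsection{Proof of Proposition \ref{main}}

\subsubsection{Raising the fit}

\begin{lemma}\label{low}
Let $R\ge0$, $L\le r\le R_0/2$ and $Y=r+LU_+(r)/r$. Then
\[
U_-(R)\le C\big[1+\{(1+R)^{-1/8}+\eta\}Y\big].
\]
\end{lemma}

\begin{proof}
Put $w=1+\min(R,\dep)$, and let $x_0$ maximize $-uw^{1/8}/\Theta$ over $\Omega$. Write $k=-u(x_0)$, $w_0=w(x_0)$ and $\Theta_0=\Theta(x_0)$. We may assume $k>0$, and then
\begin{equation}\label{l1}
U_-(R)\le(k/\Theta_0)\{w_0/(1+R)\}^{1/8}\le k/\Theta_0 .
\end{equation}
So we may also assume that $k/\Theta_0$ exceeds a large constant. Let $\ell$ be the tangent plane of $G$ at $x_0$, lowered by $k/2$. The function $\psi=\ell-F$ is concave, and $\psi(x_0)=k/2$. Let $W$ be the convex set $\{x\in\Omega:\psi(x)>0\}$.

The ball of radius $r$ about $x_0+(2r/R_0)(o-x_0)$ lies in $\Omega_r$ and within distance $Cr$ of $x_0$. On it, $\psi\ge-CrY-k/2$. Contracting this ball toward $x_0$ shows that $W$ contains a ball of radius $r_0=c\min(r,k/Y)$. If $r_0\le4\sqrt d\,\eta$, then $k\le C\eta Y$, and \eqref{l1} proves the lemma.

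Otherwise every cell has diameter at most $r_0/4$. The cells that meet $W$ lie in the convex set $W^+=W+B(0,\sqrt d\,\eta)$, and $|W^+|\le2^d|W|$. The set $W'=(x_0+W)/2$ contains a ball of radius $r_0/2$. Shrink $W'$ by one half about the center of this ball. Every cell that meets the resulting set lies in $W'$, so $\mu(W')\ge4^{-d}|W|$. As $\psi\ge k/4$ on $W'$,
\begin{equation}\label{l2}
\int_W\psi^2d\mu\ge ck^2|W|.
\end{equation}

Put $w_1=1+\max\{\dep(x_0),r_0\}\ge w_0$. Lemma \ref{layer}, applied to $W^+$, gives $\mu(W\setminus\Omega_t)\le C(1+t)|W|/w_1$. Summing over dyadic depths,
\[
\int_W(w_0/w)^{1/2}d\mu\le C|W|,\qquad\int_{W\setminus\Omega_1}(w_0/w)^{1/2}d\mu\le Cw_1^{-1/2}|W| .
\]
By (C3), (C4) and polar coordinates about $x_0$, we also have $\int_W\Theta^4d\mu\le C\int_{W^+}\Theta^4dx\le C\Theta_0^4|W|$. On $W$, the function $\xi=G-\ell$ satisfies $k/2\le\xi\le-u\le k(w_0/w)^{1/8}\Theta/\Theta_0$. The Cauchy--Schwarz inequality now gives
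\begin{equation}\label{l3}
\int_W\xi^2d\mu\le Ck^2|W|,\qquad\int_{W\setminus\Omega_1}\xi^2d\mu\le Cw_1^{-1/4}k^2|W| .
\end{equation}

Set $\bar\ell_i=\ell$ for $x_i\in W$, and $\bar\ell_i=\ell_i$ otherwise. These planes support $\max(F,\ell)$ and have non-positive slopes, so they are feasible. For $x_i\in W$, the first entry of $\bar e_i$ is $-\xi(x_i)$, and the remaining part has norm at most $\sqrt{2\xi(x_i)}$ by (C2). The first entry of $\bar e_i-e_i$ is $\psi(x_i)>0$. Dropping the negative term $-\alpha_i\xi(x_i)\psi(x_i)$, we obtain from (C5)
\[
(\Sigma_i\bar e_i-\zeta_i)\cdot(\bar e_i-e_i)\le C\big(\omega\xi+\xi1_{\Omega\setminus\Omega_1}+\sqrt\xi+\Theta\big)(x_i)\,|\bar e_i-e_i| .
\]
Insert this in \eqref{vi} and apply Cauchy--Schwarz, \eqref{l2} and \eqref{l3}. The result is
\[
1\le C\big(\omega^2+w_1^{-1/4}+k^{-1}+\Theta_0^2/k^2\big).
\]
Since $\omega$ is small and $k/\Theta_0$ is large, $w_1\le C$. Therefore $w_0\le C$ and $r_0\le C$. As $r\ge L$, the latter implies $k\le CY$. The lemma follows from \eqref{l1}.
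\end{proof}

\subsubsection{Lowering the fit}

\begin{lemma}\label{up}
Let $R\ge0$ and $0<r\le R_0$, and suppose that $\varepsilon=\sqrt\eta+(R+1)/r\le2/L_1$. Then
\[
U_+(r)\le C\{1+U_-(R)+L_1\varepsilon\,U_-(0)\}.
\]
\end{lemma}

\begin{proof}
We use constants $c_0\le1/8$, $D\ge80$ and $C_0\ge D^2$, which are fixed in Step 6, and we require $\omega\le1/D$. Within this proof, $C$ and $c$ do not depend on them. We may assume that $U_+(r)\ge C_0\{1+U_-(R)\}$.

\medskip\noindent\textbf{Step 1: a base point.}
By \eqref{crude}, there is a positive integer $N_0\le CL$ with $2^{N_0}>U_+(1)$. Put $r_j=r-jr/(2N_0)$. Then $U_+(r_{j+1})\le2U_+(r_j)$ for some $0\le j<N_0$. Let $x_0\in\Omega_{r_j}$ attain $U_+(r_j)$, and write $A=u(x_0)$ and $\Theta_0=\Theta(x_0)$. Thus
\begin{equation}\label{u1}
A\ge\Theta_0U_+(r)\ge C_0\Theta_0\{1+U_-(R)\},\qquad u\le2A\Theta/\Theta_0\le2LA\ \text{ on }\Omega_{r_{j+1}} .
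\end{equation}
Translate so that $x_0=0$, and subtract the tangent plane of $G$ at $0$ from $G$, $F$ and all planes. Let $B=B(0,D)$. Since $r\ge L_1(R+1)/2$, concavity of the depth shows that, for $y\in B$ and $x\in\Omega$,
\begin{equation}\label{u2}
y+(x-y)/(4N_0)\in\Omega_{r_{j+1}},\qquad(x+y)/2\in\Omega_{R+3}.
\end{equation}
In particular $B\subset\Omega_{r_{j+1}}$, so $F\le4A+D^2/2\le5A$ on $B$.

\medskip\noindent\textbf{Step 2: the lowered functions.}
Put $\lambda=40A/D^2$ and $\Pi(y)=\lambda|y|^2/2$. Note that $\lambda\ge1$ and $\lambda D\le A/2$. Define
\[
t_0=\max_B(F-\Pi)\ge A,\qquad H(\ell)=\max_B(\ell-\Pi)\quad\text{for a plane }\ell .
\]
If $|\nabla\ell|\le\lambda D$, then $H(\ell)=\ell(0)+|\nabla\ell|^2/(2\lambda)$, and the maximum is attained at $\nabla\ell/\lambda$. If $\ell\le F$ and $H(\ell)>0$, the maximizer has norm less than $D/2$, so $|\nabla\ell|<\lambda D/2$.

For $t_0-c_0A\le t\le t_0$, define on $\mathbb R^d$
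\[
F_t=\max\{\ell:\ \ell\le F\text{ on }\mathbb R^d,\ |\nabla\ell|\le\lambda D,\ H(\ell)\le t\},\qquad\psi_t=F_{t_0}-F_t .
\]
Then $F_t\le\Pi+t$ on $B$, and every supporting plane of $F_t$ belongs to the defining family. Also $0\le\psi_t\le t_0-t$, and $\psi_t$ is $A$-Lipschitz.

Call a supporting plane of $F_t$ \emph{tight} if $H(\ell)=t$. Let $E_t$ be the compact set of points of $\Omega$ at which $F_t$ has a tight supporting plane. If $\psi_t(x)>0$, then every supporting plane at $x$ is tight. Otherwise we could move it slightly toward a supporting plane of $F_{t_0}$ and increase its value at $x$.

Let $\ell$ be tight at $x\in E_t$, and put $y=\nabla\ell/\lambda$. We claim that every plane $\ell'\le F$ satisfies
\begin{equation}\label{u3}
(\ell'-\ell)(x)\le\{(\ell'-\ell)(y)\}_+\le\{H(\ell')-t\}_+ .
\end{equation}
For small $\theta>0$, the plane $\ell_\theta=\ell+\theta(\ell'-\ell)$ has slope of norm below $\lambda D$, and $H(\ell_\theta)=t+\theta(\ell'-\ell)(y)+O(\theta^2)$. After being lowered by $\{H(\ell_\theta)-t\}_+$, it belongs to the defining family, so its value at $x$ is at most $\ell(x)$. Letting $\theta\to0$ proves the first inequality. The second follows from $\ell(y)=\Pi(y)+t$.

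For $0\le\theta\le1$, put $T_\theta x=(1-\theta)x+\theta y$. Since $F_t=\ell$ at $x$ and at $y$, this holds on the whole segment, and $T_\theta x\in E_t$. For $\theta>0$, any supporting plane at $T_\theta x$ touches $\Pi+t$ at $y$, and hence equals $\ell$. The maps $T_\theta$ are uniquely defined almost everywhere on $E_t$. For any choice of tight planes, they satisfy
\begin{equation}\label{u4}
|T_\theta x-T_\theta x'|\ge(1-\theta)|x-x'|,\qquad\psi_t(T_\theta x)\ge\psi_t(x),\qquad\psi_{t-\sigma}(T_\theta x)\ge\theta\sigma,
\end{equation}
whenever $\sigma\ge0$ and $t-\sigma\ge t_0-c_0A$. The first inequality follows from monotonicity of subgradients. For the second, suppose $\psi_t(x)>0$, and let $\ell'$ support $F_{t_0}$ at $x$. By \eqref{u3}, $\ell'-\ell\ge\psi_t(x)$ at both ends of the segment, and $\psi_t\ge\ell'-\ell$ along it. The third follows from convexity of $F_{t-\sigma}$, because $F_{t-\sigma}(x)\le\ell(x)$ and $F_{t-\sigma}(y)\le\ell(y)-\sigma$.

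\medskip\noindent\textbf{Step 3: the choice of $t$.}
Let $I(t)=\int_\Omega\psi_t\,dx$, which is at most $Ae^{CL}$. At a maximizer of $F-\Pi$ over $B$, we have $F_{t_0}=F$ and so $\psi_t=t_0-t$. The Lipschitz bound then gives $I(t_0-c_0A/2)\ge c\,c_0^{d+1}A$. Divide $[t_0-c_0A,\,t_0-c_0A/2]$ into $\lceil CL\rceil$ equal intervals, with $C$ large. One of them, $[t-\sigma,t]$, satisfies $I(t-\sigma)\le2I(t)$. Fix this $t$, and write $\psi=\psi_t$, $E=E_t$, $I=I(t)>0$ and $T=T_{1/2}$.

Take a maximal $1$-separated subset of $E$, with $N$ points. By \eqref{u2} and \eqref{u4}, the balls of radius $\sigma/(4A)$ about their images under $T$ are disjoint and lie in $\Omega$, and $\psi_{t-\sigma}\ge\sigma/4$ on them. Hence $N\sigma(\sigma/A)^d\le CI$.

Let $W$ be the unit neighborhood of the union of the segments $[0,x]$, $x\in E$. It is star-shaped about $0$. It lies within distance $D+1$ of $E$, because $|(1-\theta)x-T_\theta x|\le D$. So $|W|\le CD^dN$. Since $\sigma\ge c\,c_0A/L$ and $L$ is large,
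\begin{equation}\label{u5}
A(N+|W|)\le L^{d+2}I,\qquad|W\setminus\Omega_{R+4}|\le C\varepsilon|W| .
\end{equation}
The second bound is Lemma \ref{layer}.

\medskip\noindent\textbf{Step 4: the size of the new error.}
Let $v=F_t-G\le u$, and let $x\in E$, with $y$ as in Step 2. On $[x,y]$ the function $v$ is concave, and $v(y)=\Pi(y)+t-G(y)\ge A/2$. Therefore
\begin{equation}\label{u6}
v(Tx)\ge A/4+v(x)/2,\qquad u(x)-c_0A\le v(x)\le8N_0LA .
\end{equation}
Here the lower bound on $v(x)$ is \eqref{u3} with $\ell'$ supporting $F$ at $x$. The upper bound follows from concavity, \eqref{u1} and \eqref{u2}. Applying (C2) from the midpoint $Tx$ to both ends,
\[
\tfrac14|\nabla G(x)-\nabla G(y)|^2\le G(x)+G(y)-2G(Tx)\le2v(Tx)-v(x).
\]
As $|\nabla G(y)|\le D$ and $2\sqrt z\le1+z$ for $z\ge0$, this gives
\begin{equation}\label{u7}
|\nabla G(x)|\le A+2v(Tx)-v(x).
\end{equation}
Put $V=L^2A+LU_-(0)$. By \eqref{u6}, \eqref{u7} and the Lipschitz bounds on $F_t$ and $\nabla G$, we have $|v|+|\nabla G|\le CV$ at all points of $\Omega$ within distance $1$ of $E$.

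\medskip\noindent\textbf{Step 5: from the sum to an integral.}
If $H(\ell_i)\le t$, put $\bar\ell_i=\ell_i$. In this case $\psi(x_i)=0$, since otherwise $x_i\in E$ and \eqref{u3} would give $F(x_i)\le F_t(x_i)$. Choose $p_i=\bar p_i\in\partial F_t(x_i)\subset\partial F_{t_0}(x_i)$.

If $H(\ell_i)>t$, then $\ell_i$ supports $F_{t_0}$ at $x_i$. Move a supporting plane of $F_t$ at $x_i$ toward $\ell_i$ until $H=t$. Its value at $x_i$ does not decrease, so the result $\bar\ell_i$ is tight at $x_i$. Put $p_i=\nabla\ell_i$ and $\bar p_i=\nabla\bar\ell_i$.

Every $\bar\ell_i$ lies below $F$ on $\mathbb R^d$. This gives the constraints at the unchanged points. It also gives the sign constraints once the tangent plane is added back, since an affine minorant of a non-increasing function on $\mathbb R^d$ is non-increasing. Every $\bar\ell_i$ has $H(\bar\ell_i)\le t$, so \eqref{u3} gives the constraints at the changed points. The family is thus feasible. By \eqref{vi}, $\sum\mu_i\Xi_i\le0$, where $\dot v_i=\bar p_i-\nabla G(x_i)$ and
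\[
\Xi_i=\psi(x_i)\{\alpha_iv(x_i)+\gamma\beta_i\cdot\dot v_i-\zeta_i^0\}
+(p_i-\bar p_i)\cdot\{\gamma\beta_iv(x_i)+\gamma^2\Gamma_i\dot v_i-\gamma\zeta_i^1\}.
\]

Let $\chi=\min\{1,(\dep-R-2)_+\}$, and define almost everywhere on $\Omega_1$
\[
\Xi=\psi\{\kappa^{-1}v_+-\kappa v_--\omega|\nabla v|-2\Theta\}+\nabla\psi\cdot\{\beta v+\Gamma\nabla v-\zeta\}.
\]
We have $\Xi_i=0$ for $x_i\notin E$, and $\Xi=0$ a.e.\ outside $E$. Moreover $|\Xi_i|\le CVA$, so (C3) and \eqref{u5} give
\[
\sum_i\mu_i\{1-\chi(x_i)\}|\Xi_i|\le CVA\varepsilon|W|.
\]
Consider a cell $Q$ that meets both $E$ and $\{\chi>0\}$. It lies in $\Omega_1$, so $\mu(Q)=|Q|$. Put $o_Q=\diam\partial F_t(Q)+\diam\partial F_{t_0}(Q)$. Comparing the factors one at a time, using (C4)--(C6) and Step 4, we find
\[
\chi(x_i)\Xi_i\ge\chi(x)\Xi(x)-CV(\eta A+o_Q)\qquad\text{for }x_i\in Q\text{ and a.e. }x\in Q .
\]
The set $E$ is covered by $N$ unit balls, so $\sum_Q|Q|o_Q\le CAN\sqrt\eta$ by Lemma \ref{osc}. Summing over the cells and using \eqref{u5},
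\begin{equation}\label{u8}
\int\chi\,\Xi\,dx\le CV\varepsilon L^{d+2}I .
\end{equation}

\medskip\noindent\textbf{Step 6: a lower bound for the integral.}
Let $\varphi=\chi\psi$. By \eqref{u2}, \eqref{u4} and concavity of the depth, $\varphi(T_\theta x)\ge\varphi(x)$ and $\varphi(Tx)\ge\psi(x)$ on $E$. By \eqref{u4}, taking a preimage under $T_\theta$ multiplies volume by at most $(1-\theta)^{-d}$. Hence, for measurable $\phi\ge0$ on $E$,
\begin{equation}\label{u9}
\int\varphi\,(\phi\circ T_\theta)\le(1-\theta)^{-d}\int\varphi\,\phi,\qquad I\le2^d\int\varphi .
\end{equation}

We first bound the average of $\Theta$. By (C4), $\bar\Theta(x)=\int_0^1\Theta(T_\theta x)d\theta$ is at most $2\kappa\Theta_0$. Also $\bar\Theta(T_\theta x)=(1-\theta)^{-1}\int_\theta^1\Theta(T_{\theta'}x)d\theta'$, whose derivative at $\theta=0$ is $\bar\Theta(x)-\Theta(x)$. Take $\phi=2\kappa\Theta_0-\bar\Theta$ in \eqref{u9} and differentiate at $\theta=0$, where equality holds. This gives $\int\varphi(\Theta-\bar\Theta)\le d\int\varphi(2\kappa\Theta_0-\bar\Theta)$, and so $\int\varphi\Theta\le2d\kappa\Theta_0\int\varphi$. If $C_0\ge2d\kappa/c_0$, then \eqref{u1} and \eqref{u6} yield
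\[
\int\varphi\Theta\le c_0A\int\varphi,\qquad\int\varphi v_-\le2c_0A\int\varphi .
\]
Put $I_+=\int\varphi v_+$. Using \eqref{u9} with $\phi=v_+$, together with \eqref{u6} and \eqref{u7}, we get
\[
2^dI_+\ge\int\varphi\,(v_+\circ T)\ge\frac A8\int\varphi,\qquad\int\varphi\,(|v|+|\nabla v|)\le CI_+ .
\]

Next apply Lemma \ref{jac} to $F_t$. If $x=J(z)$ and $\varphi(x)>0$, then $z=Tx$ for some tight plane at $x$. So $\varphi(J(z))\le\varphi(z)$ for all $z$, and
\[
\int\varphi\,d\Delta F_t\le2^d\lambda\int\varphi\le CI_+/D^2 .
\]

Finally, write $\chi\nabla\psi=\nabla\varphi-\psi\nabla\chi$. By \eqref{u5}, the second term contributes at most $CV\varepsilon L^{d+2}I$ in absolute value to $\int\chi\Xi$. The function $\varphi$ is Lipschitz with compact support in the interior of $\Omega_1$, and the Hessian of $F_t$ is a positive semidefinite matrix of measures. Integration by parts, (C2) and (C6) give
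\[
\int\nabla\varphi\cdot(\beta v+\Gamma\nabla v-\zeta)\ge-\kappa\int\varphi\,d\Delta F_t-C\int\varphi\,(\omega|v|+\omega|\nabla v|+\Theta).
\]
Collecting these estimates,
\[
\int\chi\,\Xi\ge\{\kappa^{-1}-C(c_0+\omega+D^{-2})\}I_+-CV\varepsilon L^{d+2}I .
\]
Choose $c_0$, $D$ and $\omega$ so that the factor in braces is at least $1/(2\kappa)$, and then choose $C_0$. Since $I_+\ge cAI$, comparison with \eqref{u8} shows that
\[
A\le C\varepsilon L^{d+2}\{L^2A+LU_-(0)\}.
\]
As $\varepsilon\le2L^{-d-5}$, the term in $A$ can be absorbed on the left. Thus $U_+(r)\le A\le L_1\varepsilon U_-(0)$.
\end{proof}

\subsubsection{Putting the two bounds together}

Take $R=0$ and $r=L_1$ in Lemmas \ref{low} and \ref{up}. They give
\[
U_-(0)\le C\{L_1+LU_+(L_1)/L_1\},\qquad U_+(L_1)\le C\{1+U_-(0)\}.
\]
Since $L/L_1$ is small, both quantities are at most $CL_1$. Lemma \ref{low} with $R=L_1^8$ and $r=L_1$ now gives $U_-(L_1^8)\le C$. In Lemma \ref{up} with $R=L_1^8$ and $r=\Lambda$, we have $\varepsilon\le3L_1^{-2}$, so $U_+(\Lambda)\le C$. This proves the first claim of the proposition.

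If $x\in\Omega_{\Lambda+1}$, $p\in\partial F(x)$ and $|z|=1$, then
\[
\{p-\nabla G(x)\}\cdot z\le u(x+z)-u(x)+\tfrac12\le C\Theta(x).
\]
This proves the second claim. \qed

\subsection{Proof of Theorems in Sections 3 and 4}

Constants may now depend on the quantities fixed in Assumptions \ref{a1} and \ref{a2} and on $S^+$. Let $\bar\Sigma(x)=E\Sigma_n(x)$, and let $N_n(x)=(nh^d)^{-1}\sum_j\epsilon_j\Psi((X_j-x)/h)$. Note that $\nu_n=o(n^{-1/p})$, $L\to\infty$ and $L\le\log n$. In particular $1/n\le\nu_n\le\eta$ for large $n$.

\subsubsection{Bounds for the kernel sums}

\begin{lemma}\label{prob}
With probability tending to one, every ball of radius $2h$ contains at most $Cnh^d$ of the $X_j$, $\sup_S\|\Sigma_n-\bar\Sigma\|\le C\nu_n$, and for all $x,x'\in S$,
\[
|N_n(x)|\le C\nu_n,\qquad|N_n(x)-N_n(x')|\le C\nu_n(|x-x'|/h+1/n).
\]
\end{lemma}

\begin{proof}
The first two claims follow from Bernstein's inequality and a union bound over an $n^{-4}$-net, since $K$ is Lipschitz. Condition on a design satisfying the first claim.

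With probability at least $1-Cn\nu_n^p\to1$, no $|\epsilon_j|$ exceeds $1/\nu_n$. Let $\epsilon_j^*$ be $\epsilon_j1\{|\epsilon_j|\le1/\nu_n\}$ minus its conditional mean. That mean is $O(\nu_n^{p-1})$, so its contribution to $N_n$ satisfies the stated bounds. For weights $|w_j|\le\theta$, of which at most $Cnh^d$ are non-zero, Bernstein's inequality gives
\begin{equation}\label{bern}
P\Big(\Big|\sum_jw_j\epsilon_j^*\Big|>t\theta\sqrt{nh^d}\ \Big|\ X_1,\ldots,X_n\Big)\le2\exp\{-c\min(t^2,t\sqrt{\log n})\}.
\end{equation}
Apply this with $t=C\sqrt{\log n}$ to all points of the net, with $\theta=C$, and to all pairs, with $\theta=C|x-x'|/h$. On the truncation event, $N_n$ has Lipschitz constant at most $C/(h\nu_n)\le Cn^{3/2}$. Passing from the net to $S$ therefore costs $O(\nu_n/n)$.
\end{proof}

We record three further facts. First, $K$ is bounded below on a ball about $0$. By convexity, that ball meets $(S-x)/h$ in a set containing a ball of fixed radius. Hence the eigenvalues of $\bar\Sigma(x)$ lie in $[c,C]$ for all $x\in S$.

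Second, uniformly on $S(h)$, the off-diagonal block of $\bar\Sigma$ is $o(1)$, and the Lipschitz constant of $\bar\Sigma$ is $o(1/h)$. Both would vanish if $f$ were constant. The claims follow by subtracting $f(x)$ from $f$ inside the integral and using uniform continuity.

Third, if $|x-x'|\le h$ and $|X_j-x|\le2h$, then
\[
|g_0(X_j)-g_x(X_j)|\le\|g_0-g\|_S+2Mh^2,\qquad|g_x(X_j)-g_{x'}(X_j)|\le CMh|x-x'| .
\]
On the event of Lemma \ref{prob}, it follows that
\begin{equation}\label{bias}
\|Z_n-N_n\|_S+h\operatorname{Lip}(Z_n-N_n)\le C(\|g_0-g\|_S+Mh^2).
\end{equation}

\subsubsection{Proof of Theorems \ref{t1}, \ref{t3} and \ref{t4}}

It suffices to prove Theorem \ref{t4}, since the other two follow with $g=g_0$. Work on the event of Lemma \ref{prob}, and put $\delta=C_1\delta_n$ for a large constant $C_1$. Let $\pi_i=\pi(Q)$ if the cell $Q$ containing $x_i$ lies in $S$, and $\pi_i=1$ otherwise. In Appendix \ref{det}, use the points $x_i/s$ and
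\[
\Omega=S/s,\quad G(x)=-g(sx)/\delta,\quad\gamma=h/s,\quad\Theta\equiv1,
\]
\[
\mu_i=1/(ms^d\pi_i),\quad\Sigma_i=\pi_i\Sigma_n(x_i),\quad\zeta_i=-\pi_iZ_n(x_i)/\delta .
\]
By \eqref{quad}, the solution is $F(x)=-\hat g_n(sx)/\delta$.

For a fixed $\kappa$ and large $n$, conditions (C1), (C3) and (C4) are immediate. Condition (C5) follows from Lemma \ref{prob} and the three facts above.

For (C2), let $x,y\in S$ and $\phi=g_x-g$, which is non-negative on $S^+$. Since $|\nabla\phi(y)|\le M\diam S$, the point $y-\nabla\phi(y)/(CM)$ lies in $S^+$ for a suitable $C\ge1$. Evaluating $\phi$ there gives $|\nabla\phi(y)|^2\le2CM\phi(y)$. This is (C2), because $\delta\ge C_1Ms^2$.

If only Assumption \ref{a2}(i) is used, then $\gamma\le\eta$ and (C6) is automatic. Otherwise $\gamma=1$, and we take $\beta$ and $\Gamma$ to be the blocks of $(q\bar\Sigma)(hx)$. Each of the last $d$ coordinates $\phi$ of $-(qZ_n)(hx)/\delta$ satisfies $|\phi|\le c_1$ and $|\phi(x)-\phi(x')|\le c_1(|x-x'|+1/n)$, with $c_1=C/C_1$. The function $\inf_{x'}\{\phi(x')+c_1|x-x'|\}$ is $c_1$-Lipschitz and within $c_1/n$ of $\phi$. Take these functions as the coordinates of $\zeta$. Assumption \ref{a2}(ii) then gives (C6).

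Proposition \ref{main} now yields the first bound of Theorem \ref{t4}.

For the second bound, stay in the rescaled units. The retained planes are those with $x_i\in\Omega_{2\Lambda}$. For such $i$ and any $x\in\Omega$, the midpoint of $x$ and $x_i$ is in $\Omega_\Lambda$. By concavity of $\ell_i-G$,
\[
(\ell_i-G)(x)\le2u((x+x_i)/2)-u(x_i)\le C .
\]
Conversely, (C1) and (C3) provide a retained $x_i$ within distance $C\Lambda$ of $x$. Its errors in level and slope are at most $C$, so $(\ell_i-G)(x)\ge-C\Lambda^2$. \qed

\subsubsection{Proof of Theorem \ref{t2}}

We need a weight that dominates the noise, satisfies (C4), and is bounded in probability at each point. Given a bounded function $\mathcal N:\mathbb Z^d\to[1,\infty)$, define
\[
\mathcal M(x)=\sup\frac{\mathcal N(z_1)^8+\cdots+\mathcal N(z_l)^8}{1+|x-z_1|+|z_1-z_2|+\cdots+|z_{l-1}-z_l|}.
\]
The supremum is over finite chains of distinct lattice points. We call the denominator the cost of the chain from $x$; it is at least $l$. Clearly
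\begin{equation}\label{m1}
\frac{\mathcal N(z)^8}{1+|x-z|}\le\mathcal M(x)\le\sup\mathcal N^8,\qquad\mathcal M(y)\le(1+|x-y|)\mathcal M(x).
\end{equation}
In particular, $\mathcal M$ is continuous. The first part of the next lemma adapts the construction of weights by Coifman and Rochberg (1980). The second is a greedy lattice path estimate in the manner of Cox et al.\ (1993).

\begin{lemma}\label{weight}\leavevmode
\begin{enumerate}[(i)]
\item The mean of $\mathcal M^{1/2}$ over any segment starting at $x$ is at most an absolute constant times $\mathcal M(x)^{1/2}$.
\item Suppose that the $\mathcal N(z)$ are random, with $P(\mathcal N(z)>t)\le Ce^{-ct}$, and are independent within each residue class of $\mathbb Z^d$ modulo $2$. Then $P(\mathcal M(x)>t)\to0$ as $t\to\infty$, at a rate depending only on $C$, $c$ and $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{m1}, we may assume that the segment has length $b\ge1$. Let $t\ge4\mathcal M(x)$. Each point $y$ of the segment with $\mathcal M(y)>t$ has a chain with some cost $r_y$ and numerator above $tr_y$. This chain lies in the open ball of radius $r_y$ about $y$. Given a compact set of such points, Vitali's covering lemma selects finitely many disjoint balls for which $6\sum r_y$ is at least the length of the set.

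Concatenate their chains in order along the segment. The lattice points are distinct, and the cost from $x$ is at most $1+b+2\sum r_y$. Hence $t\sum r_y\le\mathcal M(x)(2b+2\sum r_y)$. It follows that $\{\mathcal M>t\}$ occupies at most a fraction $24\mathcal M(x)/t$ of the segment. Integration in $t$ proves (i).

(ii) For $t\ge1$, the number of chains from $x$ with $l$ points and cost at most $t^9l$ is at most
\[
e^l\Big(\sup_y\sum_{z\in\mathbb Z^d}e^{-|z-y|/t^9}\Big)^l\le(Ct^{9d})^l .
\]
For large $t$, the probability that $\mathcal N>t$ throughout a given chain is at most $(Ce^{-ct})^{l/2^d}$. Sum over $l\ge1$ and over $t=2^j$, $j\ge j_0$. The probability that any such chain has $\mathcal N>t$ throughout tends to zero as $j_0\to\infty$.

Suppose there is no such chain. Deleting points does not increase the cost, so any chain of cost $r$ has at most $2^{-9j}r$ points with $\mathcal N>2^j$, for each $j\ge j_0$. Its numerator is then at most $(2^{8j_0}+C)r$. Thus $\mathcal M(x)\le2^{8j_0}+C$.
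\end{proof}

\noindent\textbf{First claim: at a point.}
Use the rescaling of the previous proof, with $g=g_0$, $s=h$ and now $\delta=C_1h^2$. Fix $\kappa$ large enough for Lemma \ref{weight}(i) as well, and let $\omega$ be given by Proposition \ref{main}. Put
\[
\xi_n(x)=(nh^d)^{-1/2}\sum_j\epsilon_j^*\Psi(X_j/h-x),\qquad
\mathcal N(z)=1+\sup_{\omega x\in z+[0,1]^d}\{|\xi_n(x)|+\|\nabla\xi_n(x)\|\}.
\]
Condition on a design satisfying the first claim of Lemma \ref{prob}. Both $\Psi$ and $\nabla\Psi$ are Lipschitz. So by \eqref{bern}, the values of $\xi_n$ and $\nabla\xi_n$ have sub-exponential norm at most $C$, and their increments have sub-exponential norm at most $C|x-x'|$. By chaining, the supremum of such a process over a cube of fixed size has bounded sub-exponential norm (van der Vaart and Wellner, 1996, Corollary 2.2.5). Hence $P(\mathcal N(z)>t)\le Ce^{-ct}$.

Cubes in the same residue class are at distance at least $1/\omega\ge3$, so they involve disjoint sets of errors. Lemma \ref{weight}(ii) therefore applies. Only $O(h^{-d})$ of the $\mathcal N(z)$ differ from one, so $\max\mathcal N\le CL$ with probability tending to one. On that event, by \eqref{m1} and Lemma \ref{weight}(i),
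\[
\Theta(x)=\max\{1,\,c\,\mathcal M(\omega x)^{1/8}\}
\]
satisfies (C4) for small $c$. Moreover $|\xi_n|+\|\nabla\xi_n\|\le C\Theta$.

We have $(nh^d)^{-1/2}\asymp h^2$ and $\nu_n^{p-1}=o(h^2)$. Together with \eqref{bias}, this shows that, with probability tending to one, $x\mapsto Z_n(hx)$ and its derivative are bounded by $Ch^2\Theta(x)$. For large $C_1$, conditions (C5) and (C6) then hold, with $\zeta$ equal to the last $d$ coordinates of $-(qZ_n)(hx)/\delta$. The other conditions are verified as before. Proposition \ref{main} gives
\[
|\hat g_n(x_n^*)-g_0(x_n^*)|+h|\nabla\hat g_n(x_n^*)-\nabla g_0(x_n^*)|\le Ch^2\Theta(x_n^*/h)=O_p(h^2).
\]

\noindent\textbf{Second claim: on average.}
The tangent planes of $g_0$ are feasible, so \eqref{quad} with $g=g_0$ is non-positive at the solution. On the event of Lemma \ref{prob}, the eigenvalue bound and \eqref{bias} give
\[
\frac1m\sum_i|\tilde e_i|^2\le\frac Cm\sum_i|Z_n(x_i)|^2\le Ch^4+\frac Cm\sum_i|N_n(x_i)|^2 .
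\]
Since $E|N_n(x_i)|^2\le C/(nh^d)$, Markov's inequality completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aguilera, N., L. Forzani, and P. Morin (2011). On uniform consistent estimators for convex regression. \emph{Journal of Nonparametric Statistics} 23, 897--908.
\item Chen, X., V. Chernozhukov, I. Fern\'andez-Val, S. Kostyshak, and Y. Luo (2021). Shape-enforcing operators for generic point and interval estimators of functions. \emph{Journal of Machine Learning Research} 22. arXiv:1809.01038.
\item Coifman, R. R. and R. Rochberg (1980). Another characterization of BMO. \emph{Proceedings of the American Mathematical Society} 79, 249--254.
\item Cox, J. T., A. Gandolfi, P. S. Griffin, and H. Kesten (1993). Greedy lattice animals I: Upper bounds. \emph{Annals of Applied Probability} 3, 1151--1169.
\item D\"umbgen, L., S. Freitag, and G. Jongbloed (2004). Consistency of concave regression with an application to current-status data. \emph{Mathematical Methods of Statistics} 13, 69--81.
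\item Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} 24, 726--748.
\item Hildreth, C. (1954). Point estimates of ordinates of concave functions. \emph{Journal of the American Statistical Association} 49, 598--619.
\item Kuosmanen, T. (2008). Representation theorem for convex nonparametric least squares. \emph{Econometrics Journal} 11, 308--325.
\item Kur, G., F. Gao, A. Guntuboyina, and B. Sen (2024). Convex regression in multidimensions: Suboptimality of least squares estimators. \emph{Annals of Statistics} 52, 2791--2815.
\item Kur, G. and E. Putterman (2022). An efficient minimax optimal estimator for multivariate convex regression. \emph{Proceedings of Machine Learning Research} 178, 1510--1546.
\item Lim, E. and P. W. Glynn (2012). Consistency of multidimensional convex regression. \emph{Operations Research} 60, 196--208.
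\item Mammen, E., J. S. Marron, B. A. Turlach, and M. P. Wand (2001). A general projection framework for constrained smoothing. \emph{Statistical Science} 16, 232--248.
\item McCann, R. J., C. Rankin, and K. S. Zhang (2023). $C^{1,1}$ regularity for principal-agent problems. arXiv:2303.04937.
\item Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
\item Rochet, J.-C. and P. Chon\'e (1998). Ironing, sweeping, and multidimensional screening. \emph{Econometrica} 66, 783--826.
\item Savin, O. (2007). Small perturbation solutions for elliptic equations. \emph{Communications in Partial Differential Equations} 32, 557--578.
\item Seijo, E. and B. Sen (2011). Nonparametric least squares estimation of a multivariate convex regression function. \emph{Annals of Statistics} 39, 1633--1657.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.
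\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Westling, T., M. J. van der Laan, and M. Carone (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. \emph{Electronic Journal of Statistics} 14, 3032--3069.
\item Yagi, D., Y. Chen, A. L. Johnson, and T. Kuosmanen (2020). Shape-constrained kernel-weighted least squares: Estimating production functions for Chilean manufacturing industries. \emph{Journal of Business \& Economic Statistics} 38, 43--54. arXiv:1604.06003.
\end{list}

\end{document}
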